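# Linear Convergence of a Zeroth-Order Resource Allocation Algorithm: A Short Contraction Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of the convergence theorem of Luan, Wen and Zheng for their zeroth-order resource allocation algorithm with momentum. The setting is a connected undirected graph, smooth strongly convex local costs, a feasible start, their step-size range, and geometrically decaying momentum and exploration parameters. By the mean value theorem, the auxiliary error of the algorithm obeys an exact linear recursion, whose unforced part is a contraction. One scalar induction then gives linear convergence of the iterates, and the published cost bound follows. No descent estimate, gradient-dominance inequality or estimator error bound is needed. Boundedness of the iterates, which the original proof uses without a valid justification, comes out as a consequence. Finally, two examples show that the resulting rate threshold is sharp and that feasibility alone does not imply boundedness.**

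## I. INTRODUCTION

In distributed resource allocation (DRA), a network of generators must share a fixed demand at the least total cost, each generator communicating only with its neighbors. Methods that meet the demand at every iteration are attractive, since they can be stopped at any time.

Such methods go back to the center-free algorithms of [1], and linear rates for weighted gradient iterations were obtained in [2]. Heavy-ball variants were studied spectrally in [3] and, for quadratic costs, in [4, Proposition 2]. In [5], the allocation was parametrized through the graph Laplacian, and gradient descent was applied to the new variable. All of these algorithms require derivatives of the costs.

Luan, Wen and Zheng [6] replaced the derivatives in the scheme of [5] by forward differences taken at an extrapolated point. Their main theorem states that the algorithm still converges linearly. The proof tracks the cost. It combines a descent estimate, two decompositions of the gradient error, an estimator bound from [7], and a gradient-dominance (Polyak–Łojasiewicz) inequality derived as in [5]. It also needs the iterates to be bounded, which is inferred from feasibility. Since the feasible set is a hyperplane, that step is incomplete.

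To our knowledge, no other proof of this theorem has appeared. The nearest general tools are the analyses of inexact gradient methods in [8], [9], which could shorten the descent estimate. However, they too rest on descent and gradient dominance. They also need a bound on the gradient error, which here depends on the previous step.

This paper follows the auxiliary variable instead of the cost. A scalar forward difference is an exact derivative at a nearby point. Hence momentum and exploration merely displace the point at which the gradient is evaluated, and the classical contraction argument for gradient descent [10, Sec. 1.4] applies. This gives a short and complete proof of [6, Theorem 1] under its original hypotheses, with a convergence factor that is never worse than the original one.

Section II fixes the setting, and Section III recalls the algorithm and proves the theorem. Section IV works out two examples, and Section V concludes.

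*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf 1\in\mathbb R^N$ for the all-ones vector. Put $\mathcal S=\{\boldsymbol v\in\mathbb R^N:\mathbf 1^T\boldsymbol v=0\}$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

Let $L$ be the Laplacian matrix of a communication graph $\mathcal G$ with $N\ge2$ nodes.

*Assumption 1:* The generators communicate over a connected undirected graph $\mathcal G$.

Then $L$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. Thus $L$ has range $\mathcal S$ and maps $\mathcal S$ onto itself. If $\lambda_2$ is its smallest positive eigenvalue, then

$$\lambda_2\|\boldsymbol v\|\le\|L\boldsymbol v\|\le\|L\|\,\|\boldsymbol v\|,\qquad \boldsymbol v\in\mathcal S. \tag{1}$$

For $\delta>0$, the forward difference of a function $f_i:\mathbb R\to\mathbb R$ is

$$\hat\nabla_\delta f_i(u)=\frac{f_i(u+\delta)-f_i(u)}{\delta}. \tag{2}$$

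### B. Problem Formulation

Given a total demand $D$, the DRA problem is

$$\min\ f(\boldsymbol x)=\sum_{i=1}^N f_i(x_i)\qquad \text{s.t.}\quad \mathbf 1^T\boldsymbol x=D. \tag{3}$$

In [6], each $f_i$ is a quadratic combining economic and pollution costs, and $l_1,l_2$ are positive constants with $l_1I\preceq\nabla^2f\preceq l_2I$. The following weaker condition suffices for the theorem.

*Assumption 2:* Each $f_i$ is differentiable, $l_1$-strongly convex and $l_2$-smooth, that is,

$$0<l_1\le\frac{f_i'(u)-f_i'(v)}{u-v}\le l_2,\qquad u\ne v. \tag{4}$$

Problem (3) then has a unique solution $\boldsymbol x^*$, and $\nabla f(\boldsymbol x^*)$ is orthogonal to $\mathcal S$. Together with smoothness, this gives, for every feasible $\boldsymbol x$,

$$L\nabla f(\boldsymbol x^*)=0,\qquad f(\boldsymbol x)-f(\boldsymbol x^*)\le\frac{l_2}{2}\|\boldsymbol x-\boldsymbol x^*\|^2. \tag{5}$$

## III. MAIN RESULTS

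### A. Distributed Optimization Algorithm

For $t\ge0$, the algorithm of [6] reads

$$\boldsymbol x(t)=\boldsymbol x(0)-L\boldsymbol\zeta(t), \tag{6a}$$

$$\boldsymbol y(t)=\boldsymbol x(t)+\alpha(t)\big(\boldsymbol x(t)-\boldsymbol x(t-1)\big), \tag{6b}$$

$$\boldsymbol\zeta(t+1)=\boldsymbol\zeta(t)+\beta L\boldsymbol g(t), \tag{6c}$$

where $g_i(t)=\hat\nabla_{\delta_i(t)}f_i(y_i(t))$. Equation (6a) at $t=0$ requires $L\boldsymbol\zeta(0)=0$. The vector $\boldsymbol x(-1)$ may be arbitrary.

*Proposition 1:* Let Assumptions 1 and 2 hold, and let $\mathbf 1^T\boldsymbol x(0)=D$. Then there are vectors $\boldsymbol z(t)\in\mathcal S$, $t\ge0$, such that

$$\boldsymbol x(t)-\boldsymbol x^*=L\boldsymbol z(t),\qquad \boldsymbol z(t+1)=\boldsymbol z(t)-\beta L\boldsymbol g(t). \tag{7}$$

In particular, $\boldsymbol x(t)$ is feasible for all $t\ge0$.

*Proof:* Choose $\boldsymbol z(0)\in\mathcal S$ with $L\boldsymbol z(0)=\boldsymbol x(0)-\boldsymbol x^*$, and put $\boldsymbol z(t)=\boldsymbol z(0)+\boldsymbol\zeta(0)-\boldsymbol\zeta(t)$. Then (7) restates (6a) and (6c). The other claims hold because $L$ has range $\mathcal S$. ■

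### B. Convergence Analysis

Set

$$\mu=\beta l_1\lambda_2^2,\qquad \theta=\beta l_2\|L\|^2, \tag{8}$$

so that $0<\mu\le\theta<1$ under the step-size condition below. In this notation, the constants chosen in the proof in [6] are

$$\varepsilon=\frac{(1-\theta)\mu}{16},\qquad m_1=\frac{\theta l_2(5-\theta)}{4},\qquad m_2=\frac{N\theta l_2(3-\theta)}{8}. \tag{9}$$

The following theorem contains [6, Theorem 1], whose estimate is (11).

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\mathbf 1^T\boldsymbol x(0)=D$. Run algorithm (6) with $0<\beta<1/(l_2\|L\|^2)$ and $\alpha(t),\delta_i(t)\in(0,\hat\varepsilon^{t/2}]$ for some $\hat\varepsilon\in(0,1)$. Then, for every $\gamma\in(1-\mu,1)$ with $\gamma^2\ge\hat\varepsilon$, there is a constant $K$ such that

$$\|\boldsymbol x(t)-\boldsymbol x^*\|\le K\gamma^t,\qquad t\ge0. \tag{10}$$

Consequently, there is a constant $M>0$ such that, for all $t\ge0$,

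$$f(\boldsymbol x(t))-f(\boldsymbol x^*)\le(1-\varepsilon)^t\big(f(\boldsymbol x(0))-f(\boldsymbol x^*)\big)+(m_1M+m_2)\phi(t). \tag{11}$$

Here, for any fixed $\tilde\varepsilon\in(1-\varepsilon,1)$,

$$\phi(t)=\begin{cases}\dfrac{(1-\varepsilon)^t}{1-\varepsilon-\hat\varepsilon},&1-\varepsilon>\hat\varepsilon,\\[2mm] \dfrac{\hat\varepsilon^t}{\hat\varepsilon-1+\varepsilon},&1-\varepsilon<\hat\varepsilon,\\[2mm] \dfrac{\tilde\varepsilon^t}{\tilde\varepsilon-\hat\varepsilon},&1-\varepsilon=\hat\varepsilon.\end{cases} \tag{12}$$

*Proof:* Fix $t\ge0$. By the mean value theorem and (4),

$$g_i(t)=f_i'(p_i)=f_i'(x_i^*)+h_i(p_i-x_i^*)$$

for some $p_i\in[y_i(t),y_i(t)+\delta_i(t)]$ and $h_i\in[l_1,l_2]$. Put $H=\mathrm{diag}(h_1,\dots,h_N)$ and $\boldsymbol w=\boldsymbol p-\boldsymbol x(t)$, so that $\boldsymbol p-\boldsymbol x^*=L\boldsymbol z(t)+\boldsymbol w$. Since $L\nabla f(\boldsymbol x^*)=0$, (7) becomes

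$$\boldsymbol z(t+1)=(I-A)\boldsymbol z(t)-\beta LH\boldsymbol w,\qquad A=\beta LHL. \tag{13}$$

The matrix $A$ is symmetric and maps $\mathcal S$ into itself. By (1), $\boldsymbol v^TA\boldsymbol v=\beta(L\boldsymbol v)^TH(L\boldsymbol v)\in[\mu,\theta]$ for every unit vector $\boldsymbol v\in\mathcal S$. Hence $I-A$ has norm at most $1-\mu$ on $\mathcal S$.

Let $r(t)=\|L\|\,\|\boldsymbol z(t)\|$ for $t\ge0$ and $r(-1)=\|\boldsymbol x(-1)-\boldsymbol x^*\|$. Then $\|\boldsymbol x(t)-\boldsymbol x^*\|\le r(t)$ for all $t\ge-1$. Taking norms in (13), and then using $\theta<1$, (6b) and $\delta_i(t)\le\gamma^t$, we obtain

$$\begin{aligned}r(t+1)&\le(1-\mu)r(t)+\theta\|\boldsymbol w\|\\&\le(1-\mu)r(t)+\alpha(t)\big(r(t)+r(t-1)\big)+\sqrt N\gamma^t.\end{aligned} \tag{14}$$

Define an increasing sequence by

$$K_0=\max\Big\{r(-1),\,r(0),\,\frac{\sqrt N}{\gamma-1+\mu}\Big\},\qquad K_{t+1}=\Big(1+\frac{2\alpha(t)}{\gamma^2}\Big)K_t.$$

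Suppose that $r(s)\le K_t\gamma^s$ for $-1\le s\le t$, as is the case when $t=0$. Then (14) gives

$$r(t+1)\le K_t\gamma^t\Big[(1-\mu)+\frac{2\alpha(t)}{\gamma}+(\gamma-1+\mu)\Big]=K_{t+1}\gamma^{t+1}.$$

By induction, (10) holds with $K=K_0\exp\big(2\gamma^{-2}\sum_{t\ge0}\alpha(t)\big)<\infty$, which bounds every $K_t$.

Finally, take $\gamma^2=\max\{1-\varepsilon,\hat\varepsilon\}$, which is allowed because $\gamma>1-\varepsilon>1-\mu$. In each case of (12), the numerator is at least $\gamma^{2t}$ and the denominator lies in $(0,1)$. Thus (5) and (10) give

$$f(\boldsymbol x(t))-f(\boldsymbol x^*)\le\tfrac12l_2K^2\gamma^{2t}\le\tfrac12l_2K^2\phi(t),$$

and (11) holds for every $M\ge l_2K^2/(2m_1)$. ■

*Remark 1:* The ingredients are classical. Writing a gradient step as a symmetric matrix acting on the error is the argument of [10, Sec. 1.4]. Viewing the method as gradient descent in $\boldsymbol\zeta$ comes from [5, Remark 3.1], and the sequence $K_t$ is the usual discrete Gronwall product. The saving comes from applying them at the displaced point $\boldsymbol p$. The identity (13) and the inequality (14) then do the work of [6, Lemma 2 and Eqs. (11)–(21)]. The induction needs no prior bound on the trajectory, and the cost is estimated only once, at the end.

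The statement of [6, Theorem 1] asks only that $M$ be a positive constant, so that theorem is now proved. Inside the proof in [6], $M$ is an unspecified upper bound on $\|\boldsymbol x(t)-\boldsymbol x(t-1)\|^2$. The proof above shows that such a bound exists, since $4K^2$ is one. As a supplement, we show that for the quadratic costs of [6], every such bound may be used in (11).

*Proposition 2:* In the setting of Theorem 1, let every $f_i$ be quadratic. Then (11) holds for every $M\ge\sup_{t\ge0}\|\boldsymbol x(t)-\boldsymbol x(t-1)\|^2$.

*Proof:* In (13) we may take $H=\nabla^2f$ and $p_i=y_i(t)+\delta_i(t)/2$. Then $A$ is constant, and

$$F(t):=f(\boldsymbol x(t))-f(\boldsymbol x^*)=\frac{\boldsymbol z(t)^TA\boldsymbol z(t)}{2\beta},\qquad \|\boldsymbol w\|^2\le\Big(2M+\frac N2\Big)\hat\varepsilon^t.$$

Write $\boldsymbol z=\boldsymbol z(t)$ and $\boldsymbol b=\beta LH\boldsymbol w$, so that $\boldsymbol z(t+1)=\boldsymbol z-(A\boldsymbol z+\boldsymbol b)$. Expanding as in [8, Lemma 2.1] and using $\mu I\preceq A\preceq I$ on $\mathcal S$, we get

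$$\begin{aligned}2\beta F(t+1)&\le\boldsymbol z^TA\boldsymbol z-2(A\boldsymbol z)^T(A\boldsymbol z+\boldsymbol b)+\|A\boldsymbol z+\boldsymbol b\|^2\\&=\boldsymbol z^TA\boldsymbol z-\|A\boldsymbol z\|^2+\|\boldsymbol b\|^2\\&\le2\beta(1-\mu)F(t)+\beta\theta l_2\|\boldsymbol w\|^2.\end{aligned}$$

Since $\varepsilon\le\mu$, $m_1\ge\theta l_2$ and $m_2\ge N\theta l_2/4$, it follows that

$$F(t+1)\le(1-\varepsilon)F(t)+(m_1M+m_2)\hat\varepsilon^t.$$

Iterating gives (11) with $\sum_{k=0}^{t-1}(1-\varepsilon)^{t-1-k}\hat\varepsilon^k$ in place of $\phi(t)$. If $1-\varepsilon\ne\hat\varepsilon$, this sum equals $\big((1-\varepsilon)^t-\hat\varepsilon^t\big)/(1-\varepsilon-\hat\varepsilon)\le\phi(t)$. Otherwise, first increase $1-\varepsilon$ to $\tilde\varepsilon$ in the sum, and use the same formula. ■

## IV. ANALYTICAL EXAMPLES

Consider two generators joined by one edge, with $f_i(x_i)=x_i^2/2$ and $D=0$. Then $l_1=l_2=1$, $\mu=\theta=4\beta$ and $\boldsymbol x^*=0$. Write $\boldsymbol x(t)=(u(t),-u(t))^T$ and start from $u(-1)=u(0)=1$. Algorithm (6) reduces to

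$$u(t+1)=\big(1-\mu-\mu\alpha(t)\big)u(t)+\mu\alpha(t)u(t-1)-\beta\big(\delta_1(t)-\delta_2(t)\big). \tag{15}$$

*Example 1 (Sharpness of the rate threshold):* Let the parameters satisfy the conditions of Theorem 1, with $\mu\le1/2$. The coefficients of $u(t)$ and $u(t-1)$ in (15) are then nonnegative and sum to $1-\mu$. If $\delta_1(t)=\delta_2(t)$, induction gives $u(t)\ge(1-\mu)^t$, so (10) fails for $\gamma<1-\mu$. If instead $\delta_1(t)=2\delta_2(t)=\hat\varepsilon^{t/2}$, then

$$|u(t+1)|+|u(t)|+|u(t-1)|\ge\tfrac12\beta\hat\varepsilon^{t/2},$$

so (10) fails for $\gamma<\sqrt{\hat\varepsilon}$. Hence the threshold $\max\{1-\mu,\sqrt{\hat\varepsilon}\}$ cannot be lowered in general.

*Example 2 (Feasibility without boundedness):* Let $\mu=3/4$ and $\delta_1(t)=\delta_2(t)=\hat\varepsilon^{t/2}$. Take $\alpha(t)=1$ for all $t$, which violates only the decay condition on $\alpha(t)$. The characteristic roots of (15) are $(-1\pm\sqrt{13})/4$, one of which is less than $-1$. Both modes are present because $u(0)/u(-1)=1$ is not a root. The iterates are therefore feasible but unbounded. Any proof of boundedness must thus use the decay of $\alpha(t)$, as the sequence $K_t$ does.

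## V. CONCLUSION

The convergence theorem of [6] has been proved under its original hypotheses from one linear identity and one scalar induction. The proof covers smooth strongly convex local costs on connected undirected graphs, and it supplies the missing boundedness of the iterates. Since it relies on the symmetry of $L$, directed graphs would require a further argument.
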